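\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage[colorlinks,citecolor=blue,linkcolor=blue]{hyperref}
\newcommand{\ud}{\,\mathrm{d}}
\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\E}{\mathbb E}
\newcommand{\one}{\mathbf 1}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{definition}[thm]{Definition}
\newtheorem{remark}[thm]{Remark}
\newtheorem{cor}[thm]{Corollary}
\numberwithin{equation}{section}

\begin{document}

\title{Series Representation of Jointly S$\alpha$S Distributions in Any Dimension via Symmetric Covariations of Optimal Order}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Ding and Peng expanded the exponent of the characteristic function of a bivariate symmetric $\alpha$-stable vector in a series of symmetric covariations. For $0<\alpha<2$, we extend this representation to every dimension $d$ and determine how many components must enter a term jointly. For $k\ge2$, the $k$th partial sum of our series involves covariations of at most $k$ components. Its error, relative to the sum of the marginal exponents, is at most an absolute constant times
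\[
(2-\alpha)\min\big\{d/k^2,\ (d/k^2)^{\max(\alpha-1,0)}\big\}.
\]
For $2\le k<d$, no method based on the $k$-dimensional marginals has a smaller worst-case error, apart from the value of the constant. For fixed $\alpha$, the threshold is therefore $k\asymp\sqrt d$, whereas $k=2$ suffices for Gaussian vectors. The coefficients of the series depend only on $\alpha$ and $d$; we do not bound their size. We also give an explicit series in every dimension. For $d=2$ and $\alpha\ne1$, it uses the covariations of Ding and Peng and lowers their truncation error from order $N^{-\alpha}$ to $N^{-2\alpha}$.
\end{abstract}

\section{Background and Motivation}
\label{sec:intro}

Stable laws take the place of Gaussian laws when the summands in a limit theorem have heavy tails. Their densities are rarely explicit, so they are usually studied through their characteristic functions. We recall the symmetric case; see \cite{ST} for background.

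\begin{definition}
A random vector $\bm X=(X_1,\dots,X_d)$ is symmetric $\alpha$-stable (S$\alpha$S), $0<\alpha\le2$, if
\[
\E e^{i\langle\bm\theta,\bm X\rangle}=e^{-\sigma_{\bm X}^\alpha(\bm\theta)},\qquad
\sigma_{\bm X}^\alpha(\bm\theta)=\int_{\mathbb S^{d-1}}|\langle\bm\theta,\bm s\rangle|^\alpha\,\varGamma_{\bm X}(\mathrm d\bm s),\qquad\bm\theta\in\R^d,
\]
for a finite symmetric measure $\varGamma_{\bm X}$ on the unit sphere, called the spectral measure. For $d=1$ we write $\|X\|_\alpha=\sigma_X(1)$.
\end{definition}

The spectral measure is unique when $\alpha<2$. When $\alpha=2$, we have in every dimension
\begin{equation}
\label{gauss}
\sigma_{\bm X}^2(\bm\theta)=\frac12\sum_j\operatorname{Var}(\theta_jX_j)+\sum_{i<j}\operatorname{Cov}(\theta_iX_i,\theta_jX_j).
\end{equation}
The value of this formula is that each term looks at no more than two components.

Several substitutes for the covariance are available for $\alpha<2$, among them the covariation \cite{CM}, the codifference \cite{ST} and the spectral covariances \cite{DPa}. Ding and Peng \cite{DP} introduced the symmetric covariations $[\cdot,\cdot]_{\alpha,\beta,m}$. Their main result \cite[Theorem 4.3]{DP} is the following analogue of (\ref{gauss}) for $d=2$:
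\begin{equation}
\label{DPseries}
\sigma_{\bm X}^\alpha(\theta_1,\theta_2)=\sum_{n=0}^\infty\binom\alpha n[\theta_1X_1,\theta_2X_2]_{\alpha,n,\,n\bmod2}.
\end{equation}
In higher dimensions, one may expand the spectral measure in spherical harmonics \cite{PS} or replace it by a discrete measure \cite{BNR}. For the latter method, Li \cite{Li} recently obtained the optimal number of atoms in fixed dimension when $\alpha\ge1$, in the language of subspaces of $L^p$. One may also apply (\ref{DPseries}) to $\theta_1X_1$ and $\sum_{j\ge2}\theta_jX_j$. All these methods need the full $d$-dimensional law from the outset, and so they lose the main feature of (\ref{gauss}).

This leads to the question studied here. Is there a series for $\sigma_{\bm X}^\alpha(\bm\theta)$ whose early terms involve only a few components at a time, and how small can its remainder be? Put
\begin{equation}
\label{rho}
\varrho_\alpha(t)=\begin{cases}t,&0<t\le1,\\ t^{\max(\alpha-1,0)},&t>1.\end{cases}
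\end{equation}
For $0<\alpha<2$ and $d\ge2$, Theorem \ref{thm:main} gives a convergent series $\sigma_{\bm X}^\alpha(\bm\theta)=\sum_{k\ge2}\widetilde c_k(\bm X,\bm\theta)$. Its $k$th term is a finite sum of symmetric covariations of at most $k$ of the variables $\theta_jX_j$, and
\begin{equation}
\label{intro:bound}
\Big|\sigma_{\bm X}^\alpha(\bm\theta)-\sum_{l=2}^k\widetilde c_l(\bm X,\bm\theta)\Big|\le C\,(2-\alpha)\,\varrho_\alpha\Big(\frac d{k^2}\Big)\sum_{j=1}^d\|\theta_jX_j\|_\alpha^\alpha,\qquad k\ge2,
\end{equation}
with an absolute constant $C$. The last sum is the value of $\sigma_{\bm X}^\alpha(\bm\theta)$ under independence. Theorem \ref{thm:lower} shows that for $2\le k<d$ the bound is sharp in $\alpha$, $d$ and $k$ simultaneously, even among arbitrary functionals of the $k$-dimensional marginals. The factor $2-\alpha$ reflects the exactness of (\ref{gauss}).

We know of no earlier bound of this kind for stable laws. The closest results belong to complexity theory. Linial and Nisan \cite{LN} found the threshold $\sqrt d$ for approximating the probability of a union of $d$ events from the probabilities of their $k$-fold intersections; see also \cite{BIVW}. Heinrich and Novak \cite{HN} studied the summation of a vector in an $\ell_p^d$ ball with $k$ quantum queries, for $1\le p<2$ and $k\le cd$. After normalization, their rate is $\varrho_p(d/k^2)^{1/p}$ up to a logarithmic factor. Their upper bound concerns an estimate that succeeds with fixed probability on a given ball, whereas we need a homogeneous approximation valid at every point. Their lower bound concerns quantum algorithms only.

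Two ingredients of our proofs are borrowed. The unitary matrix in Appendix \ref{app:key}, and the idea of computing its spectral moments from the vector $\one-i\bm x$, come from the mean estimation algorithm of Kothari and O'Donnell \cite{KO}. We use this matrix as in the polynomial method of Beals et al.\ \cite{BBCMW}. The sequence in Lemma \ref{lem:nodes} is a variant of the dual polynomials of \v Spalek \cite{Sp} and of Bun and Thaler \cite{BT}.

Sect.~\ref{sec:approx} develops the approximation tool. Sect.~\ref{sec:cov} defines symmetric covariations of several variables, and Sect.~\ref{sec:series} gives the series representations. Sect.~\ref{sec:marg} proves optimality and draws consequences for marginal distributions. Sect.~\ref{sec:concl} concludes, and three technical lemmas are proved in the Appendix.

\section{Approximation by Functions of Few Coordinates}
\label{sec:approx}

Throughout, $C$ and $c$ denote positive absolute constants that may change from line to line. We write $\one=(1,\dots,1)$, $S(\bm y)=\sum_jy_j$ and $|\bm y|_\alpha^\alpha=\sum_j|y_j|^\alpha$.

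\begin{definition}
A function on $\R^d$ has order at most $k$ if it is a finite sum of functions, each depending on at most $k$ coordinates.
\end{definition}

\begin{remark}[On the order]
\label{rmk:order}
Let $\bm y^B$ be $\bm y$ with the coordinates outside $B$ replaced by zero, and set
\[
F_A(\bm y)=\sum_{B\subset A}(-1)^{|A\setminus B|}F(\bm y^B),\qquad A\subset\{1,\dots,d\}.
\]
Then $F=\sum_AF_A$, and $F_A$ depends only on the coordinates in $A$. If $F$ does not depend on some coordinate in $A$, then $F_A=0$. Hence $F$ has order at most $k$ exactly when $F_A=0$ for all $|A|>k$. In particular, this property is preserved by pointwise convergent integration over a parameter. The order of a product is at most the sum of the orders.
\end{remark}

The next two lemmas are proved in Appendices \ref{app:key} and \ref{app:bounded}.

\begin{lem}
\label{lem:key}
For all $d,k\ge1$ there is a continuous $F:\R^d\to\mathbb C$ of order at most $k$ such that
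\[
|F(\bm y)-e^{iS(\bm y)}|\le C\frac d{k^2}\sum_{j=1}^d(1-\cos y_j),\qquad\bm y\in\R^d.
\]
\end{lem}

\begin{lem}
\label{lem:bounded}
For $1<\alpha<2$ and $d,k\ge1$ there is a continuous $F:\R^d\to\mathbb C$ of order at most $k$ such that
\[
|F(\bm y)-e^{iS(\bm y)}|\le C\min\big\{1,\ \varrho_\alpha(d/k^2)\,|\bm y|_\alpha^\alpha\big\},\qquad\bm y\in\R^d.
\]
\end{lem}

We pass from exponentials to powers by means of
\begin{equation}
\label{levy}
|s|^\alpha=\kappa_\alpha\int_0^\infty\frac{1-\cos s\xi}{\xi^{1+\alpha}}\ud\xi,\qquad\kappa_\alpha\ge\frac{\alpha(2-\alpha)}4,\qquad0<\alpha<2.
\end{equation}
The bound on $\kappa_\alpha$ follows from $1-\cos\xi\le\min\{\xi^2/2,2\}$. We call $H$ $\alpha$-homogeneous if $H(t\bm y)=|t|^\alpha H(\bm y)$ for all $t\in\R$, and symmetric if it is invariant under permutations of the coordinates.

\begin{prop}
\label{prop:H}
For $0<\alpha<2$, $d\ge1$ and $k\ge2$ there is a continuous, symmetric, $\alpha$-homogeneous $H:\R^d\to\R$ of order at most $k$ such that
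\[
\big|H(\bm y)-|S(\bm y)|^\alpha\big|\le C(2-\alpha)\varrho_\alpha(d/k^2)\,|\bm y|_\alpha^\alpha,\qquad\bm y\in\R^d.
\]
\end{prop}

\begin{proof}
It suffices to find a positively homogeneous $H$ with the other analytic properties, since we may then average over permutations and over $\bm y\mapsto-\bm y$.

Let $\alpha\le1$. If $k^2\le d$, take $H=0$ and use $|S(\bm y)|^\alpha\le|\bm y|_\alpha^\alpha$. Otherwise take $F$ from Lemma \ref{lem:key} and set
\[
H(\bm y)=\kappa_\alpha\int_0^\infty\frac{1-\operatorname{Re}F(\xi\bm y)}{\xi^{1+\alpha}}\ud\xi.
\]
The numerator is $O(\min\{1,\xi^2\})$ locally uniformly in $\bm y$, so $H$ is continuous. It is positively homogeneous of degree $\alpha$ and has order at most $k$. Lemma \ref{lem:key} and (\ref{levy}) bound the error by $Cdk^{-2}|\bm y|_\alpha^\alpha$.

Let $\alpha>1$. To gain the factor $2-\alpha$ we use a square. For a standard normal variable $W$, put $g(s)=\E[W\sin(Ws)]=se^{-s^2/2}$. Then
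\[
|s|^\alpha=\kappa'_\alpha\int_0^\infty\frac{g(\xi s)^2}{\xi^{1+\alpha}}\ud\xi,\qquad\kappa'_\alpha=\frac{2-\alpha}{\Gamma(2-\alpha/2)}\le2(2-\alpha).
\]
Take $F$ of order at most $\lfloor k/2\rfloor$ from Lemma \ref{lem:bounded}, and let $G(\bm y)=\E[W\operatorname{Im}F(W\bm y)]$. Write $B=\varrho_\alpha(d/k^2)|\bm y|_\alpha^\alpha$. Since $\lfloor k/2\rfloor\ge k/3$ and $\varrho_\alpha(9t)\le9\varrho_\alpha(t)$,
\begin{equation}
\label{Gerr}
|G(\xi\bm y)-g(\xi S(\bm y))|\le C\min\{1,B\xi^\alpha\},\qquad\xi>0.
\end{equation}
In particular, $G(\xi\bm y)=O(\min\{1,\xi\})$ locally uniformly in $\bm y$. Therefore
\[
H(\bm y)=\kappa'_\alpha\int_0^\infty\frac{G(\xi\bm y)^2}{\xi^{1+\alpha}}\ud\xi
\]
is continuous, positively homogeneous of degree $\alpha$, and of order at most $k$. By (\ref{Gerr}) and $|G^2-g^2|\le2|g||G-g|+|G-g|^2$,
\[
\big|H(\bm y)-|S(\bm y)|^\alpha\big|\le C\kappa'_\alpha\left(B\int_0^\infty|g(\xi S(\bm y))|\frac{\mathrm d\xi}\xi+\int_0^\infty\frac{\min\{1,B^2\xi^{2\alpha}\}}{\xi^{1+\alpha}}\ud\xi\right).
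\]
The first integral is at most $\sqrt{\pi/2}$, and the second equals $2B/\alpha$.
\end{proof}

\section{Symmetric Covariations of Higher Order}
\label{sec:cov}

From now on $0<\alpha<2$. The kernels in \cite{DP} are powers of the ratio of the smaller coordinate to the larger one. With more variables, we divide by a coordinate of largest modulus.

\begin{definition}
Let $r\ge1$, and let $p$ be a real polynomial in $r-1$ variables. Set $K_{\alpha,p}(\bm0)=0$. For $\bm y\in\R^r\setminus\{\bm0\}$, let $K_{\alpha,p}(\bm y)$ be the average of
\[
|y_{\tau(1)}|^\alpha\,p\Big(\frac{y_{\tau(2)}}{y_{\tau(1)}},\dots,\frac{y_{\tau(r)}}{y_{\tau(1)}}\Big)
\]
over the permutations $\tau$ with $|y_{\tau(1)}|=\max_j|y_j|$. The symmetric covariation of order $r$ of an S$\alpha$S vector $\bm Y=(Y_1,\dots,Y_r)$ is
\[
[Y_1,\dots,Y_r]_{\alpha,p}=\int_{\mathbb S^{r-1}}K_{\alpha,p}\ud\varGamma_{\bm Y}.
\]
\end{definition}

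\begin{remark}[On the polynomial $p$]
The covariation is symmetric in its arguments and linear in $p$, so it is a finite combination of the covariations indexed by monomials. For $r=1$ we get $[Y]_{\alpha,1}=\|Y\|_\alpha^\alpha$. For $r=2$ and $p(t)=t^n$ we get exactly the quantity $[Y_1,Y_2]_{\alpha,n,\,n\bmod2}$ in (\ref{DPseries}).
\end{remark}

The following standard change of variables allows us to compute with measures that are not carried by the sphere; compare \cite[Sect.~3]{DP}.

\begin{lem}
\label{lem:transfer}
Let $\nu$ be a finite positive measure on $\R^r$ with $\int|\bm y|_\alpha^\alpha\ud\nu<\infty$. There is an S$\alpha$S vector $\bm Y$ with $\sigma_{\bm Y}^\alpha(\bm\theta)=\int|\langle\bm\theta,\bm y\rangle|^\alpha\nu(\mathrm d\bm y)$. Every such vector satisfies $[Y_1,\dots,Y_r]_{\alpha,p}=\int K_{\alpha,p}\ud\nu$.
\end{lem}

\begin{proof}
Let $\varGamma$ be the symmetrized image of $\|\bm y\|^\alpha\nu(\mathrm d\bm y)$ under $\bm y\mapsto\bm y/\|\bm y\|$, where $\|\cdot\|$ is the Euclidean norm. Then $\varGamma$ and $\nu$ give the same integral to every $\alpha$-homogeneous Borel function that is bounded on the sphere. So $\varGamma$ is a spectral measure of $\bm Y$, and it is the only one.
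\end{proof}

In particular, for an S$\alpha$S vector $\bm X$ in $\R^d$,
\begin{equation}
\label{sub}
[\theta_{j_1}X_{j_1},\dots,\theta_{j_r}X_{j_r}]_{\alpha,p}=\int_{\mathbb S^{d-1}}K_{\alpha,p}(\theta_{j_1}s_{j_1},\dots,\theta_{j_r}s_{j_r})\,\varGamma_{\bm X}(\mathrm d\bm s).
\end{equation}

\begin{lem}
\label{lem:dense}
Let $h:\R^r\to\R$ be continuous, symmetric and $\alpha$-homogeneous. If $|h(1,\bm t)-p(\bm t)|\le\varepsilon$ on $[-1,1]^{r-1}$, then
\[
|h(\bm y)-K_{\alpha,p}(\bm y)|\le\varepsilon\max_j|y_j|^\alpha,\qquad\bm y\in\R^r.
\]
Such a polynomial $p$ exists for every $\varepsilon>0$.
\end{lem}

\begin{proof}
Let $\bm y\ne\bm0$. For each permutation $\tau$ in the definition of $K_{\alpha,p}(\bm y)$,
\[
h(\bm y)=|y_{\tau(1)}|^\alpha\,h\big(1,y_{\tau(2)}/y_{\tau(1)},\dots,y_{\tau(r)}/y_{\tau(1)}\big).
\]
Averaging over $\tau$ gives the inequality. The last assertion is the Weierstrass theorem.
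\end{proof}

\section{Series Representation of the Characteristic Function in Any Dimension}
\label{sec:series}

\subsection{Chebyshev Series}

We begin with an elementary extension of (\ref{DPseries}), in which all $d$ components enter every term. The binomial series is no longer available, because a sum of $d-1$ ratios can leave $[-1,1]$. We use the Chebyshev polynomials $T_n$ instead. Let $\sum_{n\ge0}a_nT_n(t)$ be the Chebyshev expansion of $|1+(d-1)t|^\alpha$ on $[-1,1]$, and put
\[
q_n(t_2,\dots,t_d)=T_n\Big(\frac{t_2+\dots+t_d}{d-1}\Big).
\]

\begin{prop}
\label{prop:cheb}
Let $0<\alpha<2$ and $d\ge2$. Then $\sum_n|a_n|<\infty$, and every S$\alpha$S vector $\bm X$ in $\R^d$ satisfies
\[
\sigma_{\bm X}^\alpha(\bm\theta)=\sum_{n=0}^\infty a_n[\theta_1X_1,\dots,\theta_dX_d]_{\alpha,q_n},\qquad\bm\theta\in\R^d.
\]
The remainder after the term $n=N$ is at most $\big(\sum_{n>N}|a_n|\big)\sum_j\|\theta_jX_j\|_\alpha^\alpha$ in modulus. For $d=2$, $\sum_{n>N}|a_n|=O(N^{-2\alpha})$.
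\end{prop}

\begin{proof}
The function $|1+(d-1)\cos\vartheta|^\alpha$ is H\"older continuous and of bounded variation. Such a function has an absolutely convergent Fourier series \cite[Ch.~VI, Theorem 3.6]{Zy}. Apply Lemma \ref{lem:dense} with $h=|S|^\alpha$ and $p=\sum_{n\le N}a_nq_n$, and integrate using (\ref{sub}). For $d=2$ and $n\ge1$, Cauchy's beta integral gives
\[
a_n=\frac{2^{\alpha+2}}\pi\int_0^{\pi/2}\cos^{2\alpha}u\,\cos(2nu)\ud u=\frac{2^{1-\alpha}\,\Gamma(2\alpha+1)}{\Gamma(\alpha+n+1)\Gamma(\alpha-n+1)}.
\]
This is $O(n^{-1-2\alpha})$ by the reflection formula.
\end{proof}

\begin{remark}[On the bivariate case]
Let $d=2$ and $\alpha\ne1$. The terms $n\le N$ here and in (\ref{DPseries}) use the same $N+1$ covariations. When $\theta_1X_1=-\theta_2X_2$, the remainder of (\ref{DPseries}) has modulus $|\binom{\alpha-1}N|\,\|\theta_1X_1\|_\alpha^\alpha$, which is of order $N^{-\alpha}$. The order $N^{-2\alpha}$ is the best possible for linear combinations of these covariations with fixed coefficients. Indeed, testing on vectors $(Y,tY)$ yields a polynomial approximation of $(1+t)^\alpha$ on $[-1,1]$. After the substitution $1+t=2x^2$, Bernstein's theorem \cite{Be} applies: the error of best approximation of $|x|^{2\alpha}$ on $[-1,1]$ by polynomials of degree $2N$ has exact order $N^{-2\alpha}$.
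\end{remark}

\subsection{Series Representation via Covariations of Increasing Order}

We now state the main result, in which the order of the covariations grows with the index of the term.

\begin{thm}
\label{thm:main}
Let $0<\alpha<2$ and $d\ge2$. There are real polynomials $p_{k,r}$ in $r-1$ variables, for $k\ge2$ and $1\le r\le\min\{k,d\}$, that depend only on $\alpha$ and $d$ and have the following property. For an S$\alpha$S vector $\bm X$ in $\R^d$ and $\bm\theta\in\R^d$, put
\[
\widetilde c_k(\bm X,\bm\theta)=\sum_{r=1}^{\min\{k,d\}}\ \sum_{j_1<\dots<j_r}[\theta_{j_1}X_{j_1},\dots,\theta_{j_r}X_{j_r}]_{\alpha,p_{k,r}}.
\]
Then
\[
\E e^{i\langle\bm\theta,\bm X\rangle}=\exp\Big(-\sum_{k=2}^\infty\widetilde c_k(\bm X,\bm\theta)\Big),
\]
the series converges absolutely, and the remainder bound (\ref{intro:bound}) holds for all $k\ge2$ with an absolute constant $C$.
\end{thm}

\begin{proof}
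Fix $k\ge2$ and let $\delta_k=(2-\alpha)\varrho_\alpha(d/k^2)$. Take $H$ from Proposition \ref{prop:H} and decompose it as in Remark \ref{rmk:order}. Since $H$ is symmetric and $H(\bm0)=0$,
\[
H(\bm y)=\sum_{r=1}^{\min\{k,d\}}\ \sum_{j_1<\dots<j_r}h_r(y_{j_1},\dots,y_{j_r}).
\]
The formula for $H_A$ shows that each $h_r$ is continuous, symmetric and $\alpha$-homogeneous. Apply Lemma \ref{lem:dense} to $h_r$ with $\varepsilon=2^{-d}\delta_k$, and call the resulting polynomial $P_{k,r}$. The double sum has fewer than $2^d$ terms, so
\[
\Big||S(\bm y)|^\alpha-\sum_{r=1}^{\min\{k,d\}}\sum_{j_1<\dots<j_r}K_{\alpha,P_{k,r}}(y_{j_1},\dots,y_{j_r})\Big|\le C\delta_k|\bm y|_\alpha^\alpha.
\]
Set $P_{1,r}=0$, and $P_{k,r}=0$ for $r>k$. Define $p_{k,r}=P_{k,r}-P_{k-1,r}$. Substitute $y_j=\theta_js_j$ above and integrate against $\varGamma_{\bm X}$. By (\ref{sub}) and linearity in the polynomial, this gives (\ref{intro:bound}). Finally, $\delta_k\le2d/k^2$. Hence the remainders tend to zero, and their successive differences $\widetilde c_k$ are absolutely summable.
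\end{proof}

\section{Symmetric Covariations and Marginal Distributions}
\label{sec:marg}

We say that two vectors have the same $k$-marginals if their subvectors with indices $j_1<\dots<j_k$ have the same law for every choice of indices. The left-hand sum in (\ref{intro:bound}) depends only on the $k$-marginals. The next theorem shows that no other use of them improves the order of the error.

\begin{thm}
\label{thm:lower}
Let $0<\alpha<2$ and $2\le k<d$. There are exchangeable S$\alpha$S vectors $\bm X,\bm X'$ in $\R^d$, with the same $k$-marginals and with $\|X_j\|_\alpha=1$ for all $j$, such that
\[
|\sigma_{\bm X}^\alpha(\one)-\sigma_{\bm X'}^\alpha(\one)|\ge c\,(2-\alpha)\,\varrho_\alpha\Big(\frac d{k^2}\Big)\sum_{j=1}^d\|X_j\|_\alpha^\alpha,
\]
where $c>0$ is absolute. Any functional of the $k$-marginals therefore errs by at least half of this amount for one of the two vectors.
\end{thm}

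We need two lemmas; the second is proved in Appendix \ref{app:nodes}. For a summable sequence $\mu$ on $\Z$, write $\widehat\mu(\xi)=\sum_s\mu(s)e^{is\xi}$.

\begin{lem}
\label{lem:energy}
Let $\mu$ be a real sequence on $\Z$ with $\sum_ss^2|\mu(s)|<\infty$, $\sum_s\mu(s)=0$ and $\widehat\mu\ge0$. Then
\[
-\sum_s|s|^\alpha\mu(s)\ge c(2-\alpha)\mu(0).
\]
\end{lem}

\begin{proof}
By (\ref{levy}), the left side equals $\kappa_\alpha\int_0^\infty\widehat\mu(\xi)\xi^{-1-\alpha}\ud\xi$. The integral of $\widehat\mu$ over each period is $2\pi\mu(0)$. So the left side is at least
\[
2\pi\kappa_\alpha\mu(0)\sum_{l\ge1}(2\pi l)^{-1-\alpha}\ge\frac{\kappa_\alpha\,\mu(0)}{4\pi^2\alpha}\ge\frac{2-\alpha}{16\pi^2}\,\mu(0).\qedhere
\]
\end{proof}

\begin{lem}
\label{lem:nodes}
For all integers $m,L\ge1$ there is a real sequence $w$, supported in $\{0,\dots,15mL^2\}$, such that $\sum_aw(a)P(a)=0$ for every polynomial $P$ of degree at most $mL$, and
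\[
\max_a|w(a)|=1,\qquad\sum_a|w(a)|\le C,\qquad\sum_aa|w(a)|\le Cm.
\]
\end{lem}

\begin{proof}[Proof of Theorem \ref{thm:lower}]
It suffices to find a finite signed measure $\nu$ on $\Z^d$ whose $k$-dimensional marginals all vanish and for which
\begin{equation}
\label{ratio}
\mathcal R(\nu):=\frac{\big|\int|S|^\alpha\ud\nu\big|}{\int|\bm y|_\alpha^\alpha\ud|\nu|}\ge c(2-\alpha)\varrho_\alpha(d/k^2),
\end{equation}
with a finite nonzero denominator. Indeed, average the positive and negative parts of $\nu$ over permutations of the coordinates, and let $\bm X,\bm X'$ be the vectors associated with these two measures by Lemma \ref{lem:transfer}. They are exchangeable and have the same $k$-marginals. Moreover,
\[
\sigma_{\bm X}^\alpha(\one)-\sigma_{\bm X'}^\alpha(\one)=\int|S|^\alpha\ud\nu,\qquad\sum_j\|X_j\|_\alpha^\alpha=\frac12\int|\bm y|_\alpha^\alpha\ud|\nu|.
\]
A common rescaling then gives the theorem. We construct $\nu$ in two ways.

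\medskip\noindent\emph{The case $d\ge60k$.}
Let $m,L,M\ge1$ be integers with
\begin{equation}
\label{constraints}
mL\ge k,\qquad30MmL^2\le d.
\end{equation}
Put $N=15MmL^2$ and take $w$ from Lemma \ref{lem:nodes}. On $\{0,1\}^N$, let $\omega=\sum_aw(a)\lambda_{Ma}$, where $\lambda_s$ is the uniform distribution on the vectors with exactly $s$ ones. The $\lambda_s$-probability of a given pattern on $j$ given coordinates is a polynomial in $s$ of degree at most $j$. Hence all marginals of $\omega$ of dimension at most $k$ vanish, as does its total mass. The same is then true of the image $\nu$ of $\omega\otimes\omega$ under $(\bm u,\bm u')\mapsto(\bm u,-\bm u',\bm0)\in\Z^d$.

The image of $\nu$ under $S/M$ is $\mu(s)=\sum_{a-a'=s}w(a)w(a')$. It satisfies $\widehat\mu=|\widehat w|^2$ and $\mu(0)=\sum_aw(a)^2\ge1$. By Lemma \ref{lem:energy}, the numerator in (\ref{ratio}) is at least $c(2-\alpha)M^\alpha$. The denominator equals $M\sum_{a,a'}(a+a')|w(a)w(a')|\le CMm$. Thus
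\[
\mathcal R(\nu)\ge c(2-\alpha)M^{\alpha-1}/m.
\]
It remains to choose the parameters.
\begin{itemize}
\item If $d\ge30k^2$, take $m=1$ and $L=k$. Take $M=1$ when $\alpha\le1$, and $M=\lfloor d/(30k^2)\rfloor$ when $\alpha>1$. Then (\ref{constraints}) holds and $M^{\alpha-1}\ge\varrho_\alpha(d/k^2)/60$.
\item If $60k\le d<30k^2$, take $M=1$, $L=\lfloor d/(60k)\rfloor$ and $m=\lceil k/L\rceil$. Here $d/(120k)\le L\le k/2$, so $m\le2k/L$. Then (\ref{constraints}) holds and $1/m\ge d/(240k^2)\ge\varrho_\alpha(d/k^2)/240$.
\end{itemize}

\noindent\emph{The case $d<60k$.}
Now $\varrho_\alpha(d/k^2)\le3600/d$. We construct $\nu$ with vanishing $(d-1)$-dimensional marginals and $\mathcal R(\nu)\ge c(2-\alpha)/d$.

Fix two even real sequences $\gamma,\chi$ on $\Z$ with smooth nonnegative Fourier transforms, as follows. The sequence $\gamma$ is a probability distribution, and $\widehat\gamma$ is supported in $[-1,1]$ modulo $2\pi$. (Normalize the squared Fourier coefficients of a smooth, even, nonnegative bump supported in $[-1/2,1/2]$.) The sequence $\chi$ has $\chi(0)=1$, and $\widehat\chi$ is supported in $\{2\le|\xi|\le3\}$ modulo $2\pi$. The supports are disjoint, so $\gamma*\chi=0$. Define
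\[
\nu(\bm y)=\chi(S(\bm y))\prod_{j=1}^d\gamma(y_j),\qquad\bm y\in\Z^d.
\]
Summing over any one coordinate gives zero, as required.

Let $I_n=\gamma^{*n}(0)=(2\pi)^{-1}\int_{-\pi}^\pi\widehat\gamma^{\,n}$. Since $\widehat\gamma\ge0$, this is also the maximum of $\gamma^{*n}$. The image of $\nu$ under $S$ is $\mu=\chi\cdot\gamma^{*d}$. Its transform is a convolution of nonnegative functions, and $\mu(0)=I_d$. So the numerator in (\ref{ratio}) is at least $c(2-\alpha)I_d$, by Lemma \ref{lem:energy}. As $|t|^\alpha\le t^2$ on $\Z$, the denominator is at most
\[
d\sum_tt^2\gamma(t)\sum_s|\chi(s)|\,\gamma^{*(d-1)}(s-t)\le CdI_{d-1}.
\]
The Cauchy--Schwarz inequality gives $I_n^2\le I_{n-1}I_{n+1}$ for $n\ge2$. Hence $I_d/I_{d-1}\ge I_2/I_1>0$, and (\ref{ratio}) follows.
\end{proof}

Theorems \ref{thm:main} and \ref{thm:lower} together show how much the marginals reveal about a normalized sum.

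\begin{cor}[Threshold]
Let $0<\alpha<2$ and $2\le k<d$. Let $\Delta_\alpha(d,k)$ be the supremum of
\[
\Big|\,\|d^{-1/\alpha}S(\bm X)\|_\alpha^\alpha-\|d^{-1/\alpha}S(\bm X')\|_\alpha^\alpha\Big|
\]
over the S$\alpha$S vectors $\bm X,\bm X'$ in $\R^d$ with the same $k$-marginals and with $\|X_j\|_\alpha=1$ for all $j$. Then
\[
c(2-\alpha)\varrho_\alpha(d/k^2)\le\Delta_\alpha(d,k)\le C(2-\alpha)\varrho_\alpha(d/k^2).
\]
In particular, for fixed $\alpha$ and $k=k(d)$, $\Delta_\alpha(d,k)\to0$ as $d\to\infty$ if and only if $k/\sqrt d\to\infty$.
\end{cor}

\begin{proof}
Apply (\ref{intro:bound}) to both vectors with $\bm\theta=d^{-1/\alpha}\one$; their partial sums coincide. The lower bound is Theorem \ref{thm:lower}.
\end{proof}

The upper bound of order $d/k^2$ needs neither symmetry nor stability. The following statement covers skewed stable laws, for example.

\begin{prop}
Let $1\le k\le d$. Let $e^{-\psi}$ and $e^{-\psi'}$ be the characteristic functions of two infinitely divisible laws on $\R^d$ with the same $k$-marginals, where $\psi,\psi'$ are continuous and vanish at $\bm0$. Then, with $(\bm e_j)$ the standard basis,
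\[
|\psi(\bm\theta)-\psi'(\bm\theta)|\le C\frac d{k^2}\sum_{j=1}^d\operatorname{Re}\psi(\theta_j\bm e_j),\qquad\bm\theta\in\R^d.
\]
\end{prop}

\begin{proof}
The exponents agree on each $k$-dimensional coordinate subspace. So for $t>0$, the laws with characteristic functions $e^{-t\psi}$ and $e^{-t\psi'}$ also have the same $k$-marginals. The function $F$ of Lemma \ref{lem:key} is bounded and continuous, and so are its components $F_A$. Hence $F(\theta_1y_1,\dots,\theta_dy_d)$ has the same integral under both laws, and
\[
|e^{-t\psi(\bm\theta)}-e^{-t\psi'(\bm\theta)}|\le C\frac d{k^2}\sum_j\big(1-\operatorname{Re}e^{-t\psi(\theta_j\bm e_j)}\big).
\]
Divide by $t$ and let $t\to0$.
\end{proof}

\section{Conclusion and Future Research}
\label{sec:concl}

For $0<\alpha<2$, the representation by symmetric covariations holds in every dimension, and its terms can be arranged by the number $k$ of components they involve. For $2\le k<d$, the resulting truncation error is optimal in the worst case, up to an absolute constant. For $k\ge d$ the full law is available, and we make no claim of optimality.

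Two limitations suggest further work. First, the polynomials $p_{k,r}$ come from the Weierstrass theorem, and we have bounded neither their degrees nor their coefficients. Such bounds would be needed to use the series with estimated covariations. Second, our lower bound uses specially constructed spectral measures. Structured models, such as moving averages, may allow a much smaller order $k$.

\appendix
\section{Proofs of Statements}

\subsection{Proof of Lemma \ref{lem:key}}
\label{app:key}

We first construct a continuous $F^0$ of order at most $k$ with
\begin{equation}
\label{F0}
|F^0(\bm y)-e^{iS(\bm y)}|\le C\frac d{k^2}\sum_jy_j^2.
\end{equation}
For $k=1$, the function $F^0=1+iS$ works by the Cauchy--Schwarz inequality. For $k\ge2$, let $n$ be the largest even integer with $2n-2\le k$. Then $n\ge\max\{2,k/4\}$.

\medskip\noindent\emph{Step 1: a unitary matrix} (following \cite{KO}).
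Give $\mathbb C^d$ the inner product $\langle\bm f,\bm g\rangle=d^{-1}\sum_jf_j\overline{g_j}$, so that $\one$ is a unit vector. For $\bm x\in\R^d$, put
\[
m=\frac1d\sum_jx_j,\qquad v=\frac1d\sum_j(x_j-m)^2.
\]
Let $R\bm f=2\langle\bm f,\one\rangle\one-\bm f$, and let $D$ be diagonal with entries $(1+ix_j)/(1-ix_j)$. The matrix $U=RD$ is unitary. Let $\Theta$ be a random variable in $(-\pi/2,\pi/2]$ for which $\mathbb P(\Theta=\vartheta)$ is the squared norm of the projection of $\one$ on $\ker(U-e^{2i\vartheta}I)$.

Suppose $m\ne0$. If $U\bm f=\bm f$, then $D\bm f=R\bm f$, and so $\bm f=\langle\bm f,\one\rangle(\one-i\bm x)$. Taking the inner product with $\one$ gives $\langle\bm f,\one\rangle=0$, hence $\bm f=\bm0$. Thus $U-I$ is invertible. The matrix $A=i(U+I)(U-I)^{-1}$ is self-adjoint and acts as $\cot\vartheta$ on $\ker(U-e^{2i\vartheta}I)$. A direct computation gives $(U-I)(\one-i\bm x)=2im\one$. Therefore
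\[
A\one=i\one+2i(U-I)^{-1}\one=\frac1m\one-\frac im(\bm x-m\one).
\]
Consequently $Z=\cot\Theta$ satisfies
\begin{equation}
\label{moments}
\E Z=1/m,\qquad\E(Z-1/m)^2=v/m^2.
\end{equation}

\noindent\emph{Step 2: a filter.}
Consider the Jackson kernel
\[
J(\vartheta)=\Big(\frac{\sin n\vartheta}{n\sin\vartheta}\Big)^4=\sum_{|l|\le2n-2}J_le^{2il\vartheta},
\]
and define
\[
Q(\bm x)=\E J(\Theta)=\sum_{|l|\le2n-2}J_l\langle U^l\one,\one\rangle,\qquad\Phi(t)=J(\arctan t).
\]
Each entry of $U$, and of $U^{-1}=U^*$, is a continuous function of a single coordinate of $\bm x$. So $Q$ is continuous and has order at most $2n-2\le k$. We claim that
\begin{equation}
\label{Q}
|Q(\bm x)-\Phi(m)|\le\frac{Cv}{1+n^2m^2}.
\end{equation}

The function $u(\vartheta)=\sin n\vartheta/(n\sin\vartheta)$ is an average of exponentials with frequencies less than $n$ in modulus, so $|u^{(l)}|\le n^l$. For $1/n\le|\vartheta|\le\pi/2$ and $l\le2$, the quotient rule gives $|u^{(l)}(\vartheta)|\le Cn^l/(n|\vartheta|)$. Hence
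\[
|J^{(l)}(\vartheta)|\le Cn^l(1+n|\vartheta|)^{-4},\qquad|\vartheta|\le\pi/2,\quad l=0,1,2.
\]
Define a smooth function $\Psi:\R\to[0,1]$ by $\Psi(\cot\vartheta)=J(\vartheta)$. At $z=\cot\vartheta$,
\[
\Psi'(z)=-\sin^2\vartheta\,J'(\vartheta),\qquad\Psi''(z)=\sin^4\vartheta\,J''(\vartheta)+2\sin^3\vartheta\cos\vartheta\,J'(\vartheta).
\]
It follows that
\[
|z\Psi'(z)|\le C,\qquad|\Psi''(z)|\le\frac{C\sin^2\vartheta}{1+n^2\sin^2\vartheta}\le\frac C{n^2+z^2}.
\]
These bounds imply, for all $z,z_0\in\R$,
\begin{equation}
\label{taylor}
|\Psi(z)-\Psi(z_0)-\Psi'(z_0)(z-z_0)|\le C\frac{(z-z_0)^2}{n^2+z_0^2}.
\end{equation}
Indeed, if $|z_0|\le n$ or $|z-z_0|\le|z_0|/2$, this is Taylor's formula. Otherwise the left side is at most $1+C|z-z_0|/|z_0|\le C(z-z_0)^2/z_0^2$, and $z_0^2>n^2$.

For $m\ne0$, take $z=Z$ and $z_0=1/m$ in (\ref{taylor}), and take expectations. The linear term vanishes by (\ref{moments}), and $\Psi(1/m)=\Phi(m)$. This proves (\ref{Q}) for $m\ne0$. The case $m=0$ follows by continuity.

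\medskip\noindent\emph{Step 3: averaging over translations.}
The function $\Phi$ is even, takes values in $[0,1]$, and is at least $\cos^41$ on $[-1/n,1/n]$. Since $n$ is even, $|\sin(n\arctan t)|\le\min\{1,n/|t|\}$. Hence
\[
\Phi(t)\le n^{-4}(1+t^{-2})^2\min\{1,(n/t)^4\}.
\]
Splitting the integral at $|t|=1/n$, $1$ and $n$ gives $\int|t|\Phi(t)\ud t\le C/n^2$, while $\int\Phi\ge c/n$. So for $\lambda=c_0n$, with a small absolute constant $c_0>0$,
\[
\Lambda:=\int_\R\Phi(t)\cos(\lambda t)\ud t\ge\int_\R\Phi(t)(1-\lambda|t|)\ud t\ge\frac cn.
\]
For $\bm y\in\R^d$, let $\bm x=(d/\lambda)\bm y$, so that $\lambda m=S(\bm y)$ and $v\le d\lambda^{-2}\sum_jy_j^2$. Define
\[
F^0(\bm y)=\frac1\Lambda\int_\R Q(\bm x-a\one)\,e^{i\lambda a}\ud a.
\]
Translating $\bm x$ does not change $v$. By (\ref{Q}), the integrand is therefore $O((1+a^2)^{-1})$ locally uniformly in $\bm y$. Thus $F^0$ is continuous and has order at most $k$. Since $\int\Phi(m-a)e^{i\lambda a}\ud a=\Lambda e^{iS(\bm y)}$, we get
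\[
|F^0(\bm y)-e^{iS(\bm y)}|\le\frac{Cv}\Lambda\int_\R\frac{\mathrm da}{1+n^2(m-a)^2}\le Cv.
\]
As $\lambda\ge c_0k/4$, this proves (\ref{F0}).

\medskip\noindent\emph{Step 4: periodization.}
Let $k\ge1$. Put $\eta(t)=\cos^2(t/4)$ for $|t|\le2\pi$, and $\eta(t)=0$ elsewhere. Then $\sum_{l\in\Z}\eta(t+2\pi l)=1$. For $0\le t\le\pi$,
\[
\sum_l\eta(t+2\pi l)(t+2\pi l)^2=t^2\cos^2\frac t4+(2\pi-t)^2\sin^2\frac t4\le4t^2\le2\pi^2(1-\cos t).
\]
The first and last expressions are even and $2\pi$-periodic, so the inequality between them holds for all $t$. Set
\[
F(\bm y)=\sum_{\bm l\in\Z^d}F^0(\bm y+2\pi\bm l)\prod_{j=1}^d\eta(y_j+2\pi l_j).
\]
The sum is locally finite, so $F$ is continuous. If a summand of $F^0$ does not depend on $y_j$, then neither does its periodization. Hence $F$ has order at most $k$. Finally, $e^{iS}$ is periodic in each coordinate, so averaging (\ref{F0}) with these weights proves the lemma. \qed

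\subsection{Proof of Lemma \ref{lem:bounded}}
\label{app:bounded}

If $k\ge d$, take $F=e^{iS}$.

Suppose $\sqrt d\le k<d$. Put $V=dk^{-2}\sum_j(1-\cos y_j)$. Lemma \ref{lem:key} gives $F_1$ of order at most $\lceil k/2\rceil$ with $|F_1-e^{iS}|\le CV$. Let $n=\lceil d/(2k)\rceil$, and define $\vartheta\in[0,\pi/2]$ by $\sin^2\vartheta=d^{-1}\sum_j\sin^2(y_j/2)$. Since $d/(2k)\le n\le3d/(2k)$,
\[
V/8\le n^2\sin^2\vartheta\le9V/8.
\]
The Fej\'er kernel $q=(\sin n\vartheta/(n\sin\vartheta))^2$ is a polynomial of degree $n-1$ in $\sin^2\vartheta$. As a function of $\bm y$ it has order at most $n-1<k/2$. It satisfies $0\le q\le1$, $qV\le8$ and $1-q\le n^2\vartheta^2\le CV$. So $F=qF_1$ has order at most $k$, and
\[
|F-e^{iS}|\le CqV+(1-q)\le C\min\{1,V\}.
\]
Since $1-\cos t\le2|t|^\alpha$, we have $V\le2dk^{-2}|\bm y|_\alpha^\alpha$, which settles this case.

Suppose $k<\sqrt d$, and let $t=d/k^2>1$. The preceding cases, applied in dimension $k^2$, give $F_2$ of order at most $k$ with $|F_2(\bm z)-e^{iS(\bm z)}|\le C\min\{1,|\bm z|_\alpha^\alpha\}$. Let $j_1,\dots,j_{k^2}$ be independent and uniform on $\{1,\dots,d\}$, and define
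\[
\bm z=(ty_{j_1},\dots,ty_{j_{k^2}}),\qquad F(\bm y)=\E F_2(\bm z).
\]
Then $F$ is continuous, has order at most $k$, and is bounded by $C$. Moreover,
\[
|F(\bm y)-\E e^{iS(\bm z)}|\le C\,\E|\bm z|_\alpha^\alpha=Ct^{\alpha-1}|\bm y|_\alpha^\alpha.
\]
The difference $S(\bm z)-S(\bm y)$ is a sum of $k^2$ independent copies of $\zeta=t(y_{j_1}-S(\bm y)/d)$. This variable is centered, and $\E|\zeta|^\alpha\le4t^\alpha d^{-1}|\bm y|_\alpha^\alpha$. Using $|e^{is}-1-is|\le2|s|^\alpha$, we obtain
\[
|\E e^{iS(\bm z)}-e^{iS(\bm y)}|\le k^2|\E e^{i\zeta}-1|\le2k^2\,\E|\zeta|^\alpha\le8t^{\alpha-1}|\bm y|_\alpha^\alpha.
\]
Since $t^{\alpha-1}=\varrho_\alpha(d/k^2)$, the proof is complete. \qed

\subsection{Proof of Lemma \ref{lem:nodes}}
\label{app:nodes}

As in \cite{BT}, we interlace translates of a set of squares, and then add nodes next to the point of largest weight. Let
\[
\mathcal Q=\{2\}\cup\{4l^2:0\le l\le L\},\qquad\mathcal B=\{mq+r:q\in\mathcal Q,\ 0\le r<m\}.
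\]
Then $|\mathcal B|=m(L+2)$ and $\mathcal B\subset[0,5mL^2]$. For $b\in\mathcal B$ and $q\in\mathcal Q$, put
\[
\Pi(b)=\prod_{b'\in\mathcal B\setminus\{b\}}|b-b'|,\qquad\Pi_0(q)=\prod_{q'\in\mathcal Q\setminus\{q\}}|q-q'|.
\]
Let $b_0$ minimize $\Pi$. We first show that $b_0\le Cm$.

For $b=mq+r$,
\[
\Pi(b)=r!\,(m-1-r)!\prod_{q'\ne q}\prod_{r'=0}^{m-1}|m(q-q')+r-r'|.
\]
Here $2^{-m}(m-1)!\le r!\,(m-1-r)!\le(m-1)!$. Each factor in the double product equals $m|q-q'|(1+\delta)$ with $|\delta|\le|q-q'|^{-1}\le1/2$. Also $\sum_{q'\ne q}|q-q'|^{-1}\le C$, because $|l^2-l'^2|\ge(l-l')^2$. Therefore
\begin{equation}
\label{Pi}
\Big|\log\Pi(b)-\log\big((m-1)!\,m^{m(L+1)}\big)-m\log\Pi_0(q)\Big|\le Cm.
\end{equation}
For $1\le l\le L$, direct multiplication gives
\[
\frac{\Pi_0(4l^2)}{\Pi_0(0)}=(2l^2-1)\,\frac{(L+l)!\,(L-l)!}{2\,(L!)^2}\ge\frac{l^2}2.
\]
If $b_0=4ml^2+r$ with $l\ge1$, then $\Pi(b_0)\le\Pi(0)$ and (\ref{Pi}) force $l\le C$. If $b_0$ lies in one of the blocks $q=0$ or $q=2$, then $b_0<3m$. In either case $b_0\le Cm$.

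Now let
\[
\mathcal A=\{2b:b\in\mathcal B\}\cup\{2b_0+1,\,2b_0+3,\,2b_0+5\}\subset\{0,\dots,15mL^2\}.
\]
For $a\in\mathcal A$, take $w(a)$ proportional to $\prod_{a'\in\mathcal A\setminus\{a\}}(a-a')^{-1}$, normalized so that $\max|w|=1$. Set $w=0$ outside $\mathcal A$. These are the weights of a divided difference, so they annihilate all polynomials of degree at most $|\mathcal A|-2$, and $|\mathcal A|-2\ge mL$. For $b\in\mathcal B$,
\[
|w(2b)|\le\frac{|w(2b)|}{|w(2b_0)|}=\frac{\Pi(b_0)}{\Pi(b)}\cdot\frac{15}{\prod_{e\in\{1,3,5\}}|2(b-b_0)-e|}\le\frac C{(1+|b-b_0|)^3}.
\]
The three remaining weights have modulus at most $1$. Hence $\sum_a|w(a)|\le C$ and $\sum_aa|w(a)|\le C(1+b_0)\le Cm$. \qed

\end{document}
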